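# Exponential Lower Bounds for Semidefinite Programming Relaxations of Quadratic Programs with Three Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic form can be minimized over a fixed number of concentric ellipsoids in polynomial time, and for two ellipsoids the standard SDP (semidefinite programming) relaxation is exact. We exhibit three ellipsoids in $R^{3n}$ for which no small SDP relaxation is accurate. For large $n$ and small $\varepsilon$, every SDP relaxation whose feasible region is independent of the objective, and whose error is at most $\varepsilon$ times the norm of the objective, has size at least $(1/\varepsilon)^{c\min\{n,\varepsilon^{-1/12}\}}$. For $\varepsilon\le n^{-12}$ the least size is $(1/\varepsilon)^{\Theta(n)}$, as for a grid search. For fixed $\varepsilon$ it is polynomial in $n$. As $\varepsilon\to0$, a lower bound $(1/\varepsilon)^{c\iota}$ holds for any three concentric ellipsoids whose differences have inertia index $\iota$ (Condition 2.2) above an absolute constant.

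**Key words.** Semidefinite Program, Relaxation Method, Nonconvex Quadratic Program, Extended Formulation, Sum of Squares

## 1 Introduction.

Let $\mathcal S(N)$ denote the space of $N\times N$ real symmetric matrices and $\mathcal S(N)_+$ its positive semidefinite cone. We write $A\bullet B=\mathrm{Tr}\,AB$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A quadratic form is identified with its matrix. Our subject is the QP (quadratic program)

$$\text{Minimize } x^TCx\ \text{ subject to } x\in\mathcal F\equiv\{x\in R^N:\ x^TQ_kx\le1\ (k=1,\ldots,m)\}.\tag{1}$$

Here $C\in\mathcal S(N)$ is arbitrary, each $Q_k$ is positive semidefinite, and $\sum_kQ_k$ is positive definite. Thus $\mathcal F$ is compact and convex, and only the objective is nonconvex. The SDP relaxation studied by Fujie and Kojima [9] reads

$$\text{Minimize } C\bullet X\ \text{ subject to } X\in\mathcal S(N)_+,\ Q_k\bullet X\le1\ (k=1,\ldots,m).\tag{2}$$

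They characterized this relaxation by convex-quadratic valid inequalities, and they showed in their last section that its strength changes with the representation of the feasible region. This raises the question of how much the best representation can achieve, if we may add variables and valid inequalities at will.

The question is sharpest when $m$ is fixed, because NP-hardness is then no obstacle. For $m\le2$ the extreme points of the feasible region of (2) have rank at most one [18], so (2) is exact. For larger $m$ it has a bounded approximation ratio [16]. For every fixed $m$, the QP (1) can be solved within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, by the algebraic methods of Barvinok [3] and Bienstock [4]. A considerable effort has gone into SDP relaxations that close the gap for few constraints; see [1, 6, 7].

Known lower bounds concern other problems. Scheiderer [22] showed that some convex semialgebraic sets have no exact SDP representation. Lee, Raghavendra and Steurer [14] proved superpolynomial size bounds for NP-hard combinatorial problems. These were recently raised to exponential bounds by Kothari and Lin [12] and by Pelleriti and Pokutta [19], and carried over to separable states in [10]. Perfect matching is solvable in polynomial time but needs linear programs [21] and SDPs [17] of exponential size. In all the size bounds just cited, the number of constraints grows with the dimension.

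The purpose of this paper is to prove an exponential lower bound for $m=3$. As far as we know, no superpolynomial bound was available for any fixed $m$. The result has two features.

- It covers every SDP relaxation whose feasible region does not depend on $C$, and it applies already at inverse polynomial accuracy.
- At high accuracy it is optimal up to the constant in the exponent. The best SDP then has size exponential in $N\log(1/\varepsilon)$, although the running time of [4] is polynomial in that quantity.

The proof starts, as in [11, 14], from a positive semidefinite factorization of the valid inequalities. The idea of averaging one factor and writing the average as a smooth square comes from [12]; see also [17, 19]. The use of a local obstruction to sums of squares comes from [22]. The new step concerns the choice of objectives. With only three constraints, an objective that ignores most of the variables lets those variables absorb the constraints. We use objectives that confine the unused variables to a randomly rotated subspace on which the three constraint forms agree. The constraints then bear fully on six remaining coordinates, whose position the relaxation cannot know.

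Section 2 defines the model and states the main theorem. Section 3 constructs a quadratic form on three circles that is far from sums of squares of low degree. Section 4 shows that averaging over the random subspace turns a matrix factor into such a sum of squares, up to a tiny error. Section 5 proves the main theorem.

## 2 Main Theorem.

An *SDP relaxation of size $r$* of $\mathcal F$ is a set

$$\mathcal R=\{\pi(Z):\ Z\in\mathcal A\cap\mathcal S(r)_+\}\subseteq\mathcal S(N)\quad\text{such that}\quad xx^T\in\mathcal R\ \text{ for every }x\in\mathcal F,$$

where $\mathcal A$ is an affine subspace and $\pi$ is an affine map. It is *$\varepsilon$-accurate* if

$$\inf\{C\bullet X: X\in\mathcal R\}\ \ge\ \min\{x^TCx:x\in\mathcal F\}-\varepsilon\|C\|\quad\text{for every }C\in\mathcal S(N).\tag{3}$$

Let $r(\mathcal F,\varepsilon)$ be the least size of an $\varepsilon$-accurate SDP relaxation. The data $\mathcal A$ and $\pi$ may have arbitrary real coefficients and may depend on $\varepsilon$.

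A linear inequality counts as a diagonal block of order one. Hence, if $\mathcal F$ is the projection of a set given by $m'$ quadratic inequalities in $N'$ variables, the relaxation of [9] for that representation has size $1+N'+m'$. The model also includes every level of Lasserre's hierarchy [13].

We use accuracy through the following standard lemma; compare [11].

**Lemma 2.1** *Suppose that $\mathcal F$ has an $\varepsilon$-accurate SDP relaxation of size $r$. Then there is a Borel map $B:\mathcal F\to\mathcal S(r+1)_+$ with the following property. If $x^TCx+\alpha\ge0$ on $\mathcal F$ and $\beta\ge\varepsilon\|C\|$, then some $A\in\mathcal S(r+1)_+$ satisfies*
$$A\bullet B(x)=x^TCx+\alpha+\beta\quad\text{for every }x\in\mathcal F.$$

*Proof:* Passing to the smallest face of $\mathcal S(r)_+$ that contains $\mathcal A\cap\mathcal S(r)_+$, we may assume that $\mathcal A$ contains a positive definite matrix. Let $Z(x)$ be the element of least Frobenius norm in $\mathcal A\cap\mathcal S(r)_+$ with $\pi(Z(x))=xx^T$. This map is semialgebraic, hence Borel.

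By (3), the affine function $C\bullet\pi(Z)+\alpha+\beta$ is nonnegative on $\mathcal A\cap\mathcal S(r)_+$. By SDP duality it equals $A'\bullet Z+\alpha'$ on $\mathcal A$, for some $A'\succeq0$ and $\alpha'\ge0$. Take $B(x)=Z(x)\oplus1$ and $A=A'\oplus\alpha'$. ∎

Our explicit feasible regions are, for $0\le\kappa\le1$,

$$\mathcal F_{n,\kappa}\equiv\left\{x=(x_1,x_2,x_3)\in(R^n)^3:\ |x_k|^2+\kappa|x|^2\le1+3\kappa\ \ (k=1,2,3)\right\}.\tag{4}$$

For $\kappa=0$ this is the product of three unit balls. For $\kappa>0$ it is the intersection of three nondegenerate ellipsoids. In the notation of (1) we have $\|Q_k\|\le1$ and $Q_1+Q_2+Q_3=I$. So $\mathcal F_{n,\kappa}$ lies between the balls of radii $1$ and $\sqrt3$, and (3) measures the error relative to the range of the objective, up to a constant factor.

For general constraints we impose the following condition.

**Condition 2.2 (inertia index $\iota$)** We have $m=3$, and for every $(t_1,t_2)\ne(0,0)$ the matrix $t_1(Q_1-Q_3)+t_2(Q_2-Q_3)$ has at least $\iota$ negative eigenvalues. ∎

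The condition is preserved under small perturbations of the $Q_k$. It holds for (4) with $\iota=n$.

**Theorem 2.3 (main theorem)** *There are absolute positive constants $c,c',\varepsilon_0,n_0$ with the following properties.*

1. *If $n\ge n_0$, $0\le\kappa\le1$ and $0<\varepsilon\le\varepsilon_0$, then*
$$r(\mathcal F_{n,\kappa},\varepsilon)\ \ge\ (1/\varepsilon)^{\,c\min\{n,\ \varepsilon^{-1/12}\}}.$$

2. *In the same range,*
$$r(\mathcal F_{n,\kappa},\varepsilon)\ \le\ \min\left\{(16/\varepsilon)^{3n},\ n^{c'/\varepsilon^4}\right\}.$$

3. *If the feasible region $\mathcal F$ of (1) satisfies Condition 2.2 with $\iota\ge n_0$, then $r(\mathcal F,\varepsilon)\ge(1/\varepsilon)^{c\iota}$ for all sufficiently small $\varepsilon>0$. The threshold on $\varepsilon$ depends on $Q_1,Q_2,Q_3$.* ∎

In particular, for large $n$ and $\varepsilon\le n^{-12}$ we have $\log r(\mathcal F_{n,\kappa},\varepsilon)=\Theta(n\log(1/\varepsilon))$. Each fixed accuracy is reached in polynomial size, but no bound polynomial in both $n$ and $1/\varepsilon$ holds.

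## 3 Three Circles.

Call a vector $(y_1,y_2,y_3)$ with three blocks *balanced* if $|y_1|=|y_2|=|y_3|$. Call a quadratic form $G$ *admissible* if $\|G\|\le1$ and $G\ge0$ on balanced vectors. The next lemma transfers an admissible form to a larger space.

**Lemma 3.1** *Let $G$ be admissible.*

1. *For every $y$, $\ G(y)\ge-5\max_{i,j}(|y_i|^2-|y_j|^2)$.*

2. *Let $(y_i,w_i)$ $(i=1,2,3)$ be unit vectors, with $w_1,w_2,w_3$ in a common Euclidean space. Then, for every $M>0$,*
$$G(y)+M\sum_{i<j}|w_i-w_j|^2+\frac{25}{M}\ \ge\ 0.$$

*Proof:* Let $\rho=\max_i|y_i|$, which we may assume positive, and let $\Delta$ be the maximum in the first assertion. Stretch each block to length $\rho$, in an arbitrary direction if the block is zero. This gives a balanced vector $\hat y$. One block is unchanged and the others move by at most $\Delta/\rho$. Hence

$$G(y)\ge G(\hat y)-|y-\hat y|\,|y+\hat y|\ge-(\sqrt2\,\Delta/\rho)(2\sqrt3\,\rho)\ge-5\Delta .$$

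For the second assertion put $W=\sum_{i<j}|w_i-w_j|^2$. Then $\Delta=\max_{i,j}(|w_j|^2-|w_i|^2)\le2\sqrt W$, and $10\sqrt W\le MW+25/M$. ∎

Put $e(\theta)=(\cos\theta,\sin\theta)$. For a quadratic form $q$ on $(R^2)^3$ and $\theta=(\theta_1,\theta_2,\theta_3)$, write $q[\theta]=q(e(\theta_1),e(\theta_2),e(\theta_3))$. Let $\Sigma_p$ be the cone of functions $|u(\theta)|^2$, where $u$ is a vector of complex polynomials in $e^{i\theta_1},e^{i\theta_2},e^{i\theta_3}$ of degree at most $p$ in each variable.

**Lemma 3.2** *There is an absolute constant $\gamma_0\in(0,1]$ with the following property. For every integer $p\ge1$ there is an admissible form $q$ on $(R^2)^3$ such that*
$$\max_\theta|q[\theta]-S(\theta)|\ \ge\ \gamma_0p^{-5}\quad\text{for every }S\in\Sigma_p .$$

*Proof:* The form $g(s)=\frac13\left((s_1+s_2+s_3)^2-\frac13|s|^2\right)$ on $R^3$ is admissible, the blocks being the scalars $s_i$. For $0<h\le1/2$ and $y_i=(w_i,s_i)\in R^2$ define

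$$q_h(y)=\sum_{i<j}(w_i-w_j)^2+h^2g(s)+\tfrac{25}{3}h^4|y|^2 .$$

Lemma 3.1 with $M=h^{-2}$ gives $q_h[\theta]\ge0$. Since $\|q_h\|\le4$, the form $q_h/4$ is admissible. Uniformly for $t\in[-1,1]^3$,

$$h^{-4}q_h[ht]=f(t)+O(h^2),\qquad f(t)\equiv\tfrac14\sum_{i<j}(t_i^2-t_j^2)^2+g(t)+25.\tag{5}$$

We claim that $f$ is not a sum of squares of real polynomials. Otherwise $f=\sum_\nu(a_\nu+\ell_\nu+b_\nu)^2$ with quadratic forms $a_\nu$, linear forms $\ell_\nu$ and constants $b_\nu$. The quartic part of $f$ vanishes on $\{\pm1\}^3$, so each $a_\nu$ vanishes there. Its matrix is therefore diagonal with trace zero. Comparing quadratic parts gives

$$g=\sum_\nu\ell_\nu^2+2\sum_\nu b_\nu a_\nu .$$

Take the inner product with $(3I-\mathbf 1\mathbf 1^T)/2$, a positive semidefinite matrix with unit diagonal. The right side gives a nonnegative number and the left side gives $-1/3$. This proves the claim.

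The cone of sums of squares of real polynomials of degree at most $9$ is closed. So there is $\gamma_1\in(0,1]$ such that $f$ has distance at least $2\gamma_1$ from this cone in the maximum norm on $[-1,1]^3$.

Set $h=h_0p^{-5/4}$, where $h_0\le1/2$ is an absolute constant to be chosen. Suppose that $S=|u|^2\in\Sigma_p$ satisfies $|q_h[\theta]-S(\theta)|\le\gamma_1h^4$ for all $\theta$. Then $|u|\le4$ everywhere, and Bernstein's inequality gives $|\partial^\alpha u|\le4p^{|\alpha|}$. Let $U(t)$ be the Taylor polynomial of degree $9$ of $t\mapsto u(ht)$ at the origin. On $[-1,1]^3$,

$$|u(ht)-U(t)|\le4(3ph)^{10}/10!\le(ph)^{10}=h_0^8h^2 .$$

Also $|u(ht)|=O(h^2)$ there, by (5). Hence

$$\left|h^{-4}|U(t)|^2-f(t)\right|\le\gamma_1+O(h_0^2)\quad\text{on }[-1,1]^3,$$

with an absolute implied constant. For small $h_0$ this contradicts the choice of $\gamma_1$. The lemma follows with $q=q_h/4$ and $\gamma_0=\gamma_1h_0^4/4$. ∎

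## 4 Averaging.

Throughout this section, fix integers $K>p\ge3$ and a number $0<a\le1/4$, and put

$$\delta^2=a^4/8,\qquad\eta=2a^{p/16}.\tag{6}$$

Let $\Xi$ be the set of pairs $(u,v)$ of unit vectors $u\in R^{p+2}$ and $v\in R^p$. Let $\mathcal O$ be the orthogonal group of order $p+2$. Spheres, circles and $\mathcal O$ carry their invariant probability measures, and $E$ denotes integration against them. For a matrix-valued function $\varphi$ we write $\|\varphi\|_2=(E\|\varphi\|_F^2)^{1/2}$.

For an angle $\theta$ and a unit vector $v\in R^p$, define the unit vector

$$\xi(\theta,v)=(\delta e(\theta),v)/\sqrt{1+\delta^2}\in R^{p+2}.$$

For a bounded Borel matrix-valued function $\varphi$ on $\Xi$, define functions on $\mathcal O$ by

$$T_\theta\varphi(O)=E_v\,\varphi(O\xi(\theta,v),v),\qquad \hat T_k\varphi=E_\theta\,e^{-ik\theta}T_\theta\varphi,\qquad \bar T_\theta\varphi=\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)e^{ik\theta}\hat T_k\varphi .$$

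For fixed $\theta$ and random $(O,v)$, the pair $(O\xi(\theta,v),v)$ is uniform on $\Xi$. Thus $\|T_\theta\varphi\|_2\le\|\varphi\|_2$. The Fejér mean $\bar T_\theta$ is an average of the operators $T_{\theta'}$ with nonnegative weights. So it is also a contraction, and it preserves positive semidefiniteness.

The first lemma says that high frequencies in $\theta$ almost disappear, however irregular $\varphi$ is.

**Lemma 4.1** *If $|k|\ge p$, then $\|\hat T_k\varphi\|_2\le\eta\|\varphi\|_2$.*

*Proof:* We may treat each entry separately, so let $\varphi$ be scalar. Let $\varphi_{l,v}$ be the component of $\varphi(\cdot,v)$ in the spherical harmonics of degree $l$. Let $P_l$ be the Legendre polynomial for the unit sphere of $R^{p+2}$, with $P_l(1)=1$. We use two classical formulas [15]. The Funk–Hecke formula gives, for unit vectors $\xi,\xi'$,

$$E_O\,\varphi(O\xi,v)\overline{\varphi(O\xi',v')}=\sum_lP_l(\xi^T\xi')\,\langle\varphi_{l,v},\varphi_{l,v'}\rangle .$$

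Laplace's formula is

$$P_l(z)=E_\zeta\,\big(z+i\zeta\sqrt{1-z^2}\big)^l\qquad(-1\le z\le1),\tag{7}$$

where $\zeta$ is one coordinate of a uniform unit vector in $R^{p+1}$.

Put $\tau=v^Tv'$ and $z(\alpha)=(\tau+\delta^2\cos\alpha)/(1+\delta^2)$, so that $\xi(\theta,v)^T\xi(\theta',v')=z(\theta-\theta')$. Then

$$\|\hat T_k\varphi\|_2^2=\sum_lE_{v,v'}\,b_l(\tau)\langle\varphi_{l,v},\varphi_{l,v'}\rangle,\qquad b_l(\tau)\equiv E_\alpha\,e^{-ik\alpha}P_l(z(\alpha)).$$

Bound each inner product by $(\|\varphi_{l,v}\|_2^2+\|\varphi_{l,v'}\|_2^2)/2$. The law of $\tau$ given $v$ does not depend on $v$, and likewise for $v'$. Therefore

$$\|\hat T_k\varphi\|_2^2\le\|\varphi\|_2^2\ \sup_lE_\tau|b_l(\tau)|.\tag{8}$$

Insert (7) into $b_l$ and consider $F(\alpha)=\big(z(\alpha)+i\zeta\sqrt{1-z(\alpha)^2}\big)^l$. For real $\alpha$ we have $|F(\alpha)|\le1$.

Suppose first that $1-\tau^2\ge a$ and $1-\zeta^2\ge a$. Put $z_0=\tau/(1+\delta^2)$ and $\rho=a^3/8$. In the strip $|\mathrm{Im}\,\alpha|\le\log(1/a)$ we have $|z-z_0|\le\delta^2/a=\rho$. Hence $|z^2-z_0^2|\le3\rho<a\le1-z_0^2$. The principal square root is therefore analytic in the strip, and

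$$\big|\sqrt{1-z^2}-\sqrt{1-z_0^2}\big|\le3\rho/\sqrt a .$$

Moreover $|z_0+i\zeta\sqrt{1-z_0^2}|^2=1-(1-z_0^2)(1-\zeta^2)\le1-a^2$. So, throughout the strip,

$$\big|z+i\zeta\sqrt{1-z^2}\big|\le1-a^2/2+4\rho/\sqrt a\le1 .$$

Shifting the contour shows that the $k$th Fourier coefficient of $F$ has modulus at most $a^{|k|}$.

It remains to bound the probability of the other case. One coordinate $t$ of a uniform unit vector in $R^d$, $d\ge3$, has density proportional to $(1-t^2)^{(d-3)/2}$. The set where $1-t^2<a$ has length at most $2a$. Comparing it with $[-1/2,1/2]$ bounds its probability by

$$2a(4a/3)^{(d-3)/2}\le(2a)^{(d-1)/2}.$$

For $d=p$ and $d=p+1$ this is at most $a^{p/8}$, because $2a\le\sqrt a$. Thus $E_\tau|b_l(\tau)|\le a^{|k|}+2a^{p/8}\le\eta^2$ for every $l$, and (8) completes the proof. ∎

Smoothness alone does not make a positive semidefinite function of three angles a sum of squares. We therefore factor it after each averaging step, while only one angle is involved. Let $V(\theta)$ be the block column with blocks $I,e^{i\theta}I,\ldots,e^{ip\theta}I$, where the order of $I$ is determined by the context.

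**Lemma 4.2** *Assume $4K\eta\le1$. Let $B$ be a bounded Borel function on $\Xi$ whose values are Hermitian positive semidefinite matrices of order $r$. Then there is a function $B'$ of the same kind on $\mathcal O$, of order $r(p+1)$, such that*

$$\|B'\|_2\le2\|B\|_2,\qquad\|V(\theta)^*B'V(\theta)-\bar T_\theta B\|_2\le4K\eta\|B\|_2\quad\text{for every }\theta.$$

*If $B$ is a bounded Borel function of further parameters, so is $B'$.*

*Proof:* Fix $O$ and write $\bar T_\theta B(O)=\sum_{|k|<K}H_ke^{ik\theta}$, where $H_{-k}=H_k^*$. The singular value decomposition of $H_k$ shows that

$$D_k\equiv(H_k^*H_k)^{1/2}+(H_kH_k^*)^{1/2}\ \succeq\ H_ke^{ik\theta}+H_k^*e^{-ik\theta}.$$

Hence

$$P(\theta)\equiv\sum_{|k|\le p}H_ke^{ik\theta}+\sum_{p<k<K}D_k\ \succeq\ \bar T_\theta B(O)\ \succeq\ 0 .$$

We have $\|P(\theta)-\bar T_\theta B(O)\|_F\le4\sum_{p<k<K}\|H_k\|_F$. Integrating over $O$ and using Lemma 4.1 gives

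$$\|P(\theta)-\bar T_\theta B\|_2\le4K\eta\|B\|_2,\qquad\|P(\theta)\|_2\le2\|B\|_2.\tag{9}$$

The matrix Fejér–Riesz theorem [20] states that a positive semidefinite $r\times r$ trigonometric polynomial $P$ of degree at most $p$ has the form $R(\theta)^*R(\theta)$, where $R(\theta)=\sum_{k=0}^pR_ke^{ik\theta}$ and the $R_k$ are $r\times r$. The block matrix $\Gamma=(R_j^*R_k)_{j,k}$ is positive semidefinite and satisfies $V(\theta)^*\Gamma V(\theta)=P(\theta)$. Applying $\|Y^*Y\|_F=\|YY^*\|_F$ twice,

$$\|\Gamma\|_F=\Big\|\sum_kR_kR_k^*\Big\|_F=\|E_\theta R(\theta)R(\theta)^*\|_F\le E_\theta\|P(\theta)\|_F.\tag{10}$$

Let $B'(O)$ be the positive semidefinite matrix of least Frobenius norm with $V(\theta)^*B'(O)V(\theta)=P(\theta)$ for all $\theta$. It is a semialgebraic, hence Borel, function of the coefficients of $P$, and it obeys the bound (10). The assertions follow from (9) and Minkowski's inequality. ∎

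For a function on $\Xi^3$, let $\bar T^{(j)}$ denote $\bar T_{\theta_j}$ acting on the $j$th factor.

**Lemma 4.3** *Assume $4K\eta\le1$. Let $B:\Xi^3\to\mathcal S(r)_+$ be Borel with $\|B\|_F\le4$ everywhere, and put $H(O,\theta)=\bar T^{(3)}\bar T^{(2)}\bar T^{(1)}B(O)$. Then there are $O\in\mathcal O^3$ and a matrix polynomial $R(\theta)$ in $e^{i\theta_1},e^{i\theta_2},e^{i\theta_3}$, of degree at most $p$ in each variable, such that*
$$\max_\theta\|H(O,\theta)-R(\theta)^*R(\theta)\|_F\le320K^{9/2}\eta .$$

*Proof:* Put $B_0=B$. For $j=1,2,3$, obtain $B_j$ from $B_{j-1}$ by applying Lemma 4.2 to the $j$th factor, with the other variables as parameters. Write $V_j=V(\theta_j)$. Integrating over the parameters gives $\|B_j\|_2\le4\cdot2^j$ and

$$V_j^*B_jV_j=\bar T^{(j)}B_{j-1}+\Delta_j,\qquad\|\Delta_j\|_2\le16K\eta\,2^{j-1}.$$

With $W=V_3V_2V_1$ we obtain

$$W^*B_3W-H=\bar T^{(3)}\bar T^{(2)}\Delta_1+V_1^*(\bar T^{(3)}\Delta_2)V_1+V_1^*V_2^*\Delta_3V_2V_1 .$$

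Since $\|V_j\|^2=p+1\le K$, for each $\theta$ the $L^2(\mathcal O^3)$ norm of this difference is at most $16K\eta(1+2K+4K^2)\le112K^3\eta$. By Fubini's theorem, for some $O$ its $L^2$ norm in $\theta$ obeys the same bound.

The difference is a trigonometric polynomial with fewer than $(2K)^3$ frequencies. Its maximum norm is therefore at most $(2K)^{3/2}$ times its $L^2$ norm. Take $R(\theta)=B_3(O)^{1/2}W$. ∎

## 5 Proof of the Main Theorem.

Let $\Omega_n=\{x\in(R^n)^3:|x_1|=|x_2|=|x_3|=1\}$. Both lower bounds come from the following statement.

**Lemma 5.1** *There are absolute positive constants $c_1,\varepsilon_1,n_1$ such that the following holds for $n\ge n_1$ and $0<\varepsilon\le\varepsilon_1$. Let $B:\Omega_n\to\mathcal S(r)_+$ be Borel. Suppose that for every admissible form $G$ on $(R^n)^3$ there is $A_G\in\mathcal S(r)_+$ with*
$$|A_G\bullet B(x)-G(x)|\le\varepsilon\quad\text{for every }x\in\Omega_n.$$
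*Then $r\ge(1/\varepsilon)^{c_1\min\{n,\varepsilon^{-1/12}\}}$.*

*Proof:* We first rescale the factors, in the spirit of [5]. Compress all matrices to the span of the ranges of the $A_G$, and then to the span of the ranges of the $B(x)$. The inner products do not change.

The closed convex set $\{A\succeq0: A\bullet B(x)\le4\text{ on }\Omega_n\}$ contains every $A_G$. After the compression it is bounded and contains a positive definite matrix. Apply a congruence to the matrices $A$, and the dual congruence to the $B(x)$, so that the element of largest determinant in this set becomes $I$. Feasibility and optimality of $I$ give

$$\|B(x)\|_F\le\mathrm{Tr}\,B(x)\le4,\qquad\|A_G\|_F\le\mathrm{Tr}\,A_G\le r.\tag{11}$$

Next we choose the parameters

$$p=\min\left\{\lfloor(n-2)/3\rfloor,\lfloor\varepsilon^{-1/12}\rfloor\right\},\quad a=\varepsilon^{1/60},\quad\gamma=\gamma_0p^{-5},\quad K=\lceil72/\gamma\rceil,\quad M=\frac{400}{\gamma\delta^2},$$

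with $\delta$ and $\eta$ as in (6). Note that $K>p$ and

$$\gamma\ge\gamma_0\varepsilon^{5/12},\qquad\delta^4=\varepsilon^{2/15}/64,\qquad\eta=2\varepsilon^{p/960}.$$

In particular $\gamma^2\delta^4\ge\gamma_0^2\varepsilon^{29/30}/64$. So for suitable $n_1$ and $\varepsilon_1$,

$$p\ge6000,\qquad a\le1/4,\qquad4K\eta\le1,\qquad\varepsilon\le\gamma^2\delta^4/32000.\tag{12}$$

We now specify feasible points. Put $\sigma=(3+\delta^2)^{-1/2}\ge1/2$. To $((u_j,v_j))_{j=1}^3\in\Xi^3$ assign

$$x_1=\sigma(u_1',v_2,v_3,0),\qquad x_2=\sigma(v_1,u_2',v_3,0),\qquad x_3=\sigma(v_1,v_2,u_3',0),$$

where $u_j'=\sqrt{1+\delta^2}\,u_j$ and the last slot consists of $n-3p-2$ zeros. This point lies in $\Omega_n$, so we may regard $B$ as a function on $\Xi^3$.

Then we specify objectives. Let $O=(O_1,O_2,O_3)\in\mathcal O^3$. For any $x\in(R^n)^3$, apply $O_j^T$ to the $j$th slot of $x_j$, which has length $p+2$. Let $y_j\in R^2$ be the first two coordinates of that slot, and let $w_j\in R^{n-2}$ list all the other coordinates of the transformed $x_j$ in order. The map $x_j\mapsto(y_j,w_j)$ is orthogonal. With $q$ from Lemma 3.2, define

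$$G_O(x)=\frac1{5M}\Big(q(y)+M\sum_{i<j}|w_i-w_j|^2+\frac{25}{3M}|x|^2\Big).$$

This form has norm at most one. It is nonnegative on $\Omega_n$ by Lemma 3.1, so it is admissible. Write $A_O=A_{G_O}$.

Suppose that $u_j=O_j\xi(\theta_j,v_j)$ for $j=1,2,3$. Then $y_j=\sigma\delta e(\theta_j)$ and $w_1=w_2=w_3=\sigma(v_1,v_2,v_3,0)$. Hence

$$5M\,G_O(x)=\sigma^2\delta^2q[\theta]+25/M .$$

Put $\lambda=5M/(\sigma^2\delta^2)\le8000/(\gamma\delta^4)$. By the choice of $M$ and by (12),

$$|\lambda A_O\bullet B(x)-q[\theta]|\le\frac{25}{M\sigma^2\delta^2}+\lambda\varepsilon\le\frac\gamma2.\tag{13}$$

Average (13) over $v_1,v_2,v_3$ and take Fejér means in the three angles. This replaces $B(x)$ by the function $H(O,\theta)$ of Lemma 4.3.

The Fejér means change $q[\theta]$ only slightly. Apart from a constant, $q[\theta]$ consists of a part with frequency $\pm2$ in one angle and a part with frequencies $\pm1$ in two angles. These parts are bounded by $3$ and $6$. They are multiplied by $1-2/K$ and $(1-1/K)^2$, respectively. The change is thus at most $18/K\le\gamma/4$, and

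$$|\lambda A_O\bullet H(O,\theta)-q[\theta]|\le3\gamma/4\quad\text{for all }O\text{ and }\theta.\tag{14}$$

Take $O$ and $R$ from Lemma 4.3. The function $S(\theta)=\lambda\|R(\theta)A_O^{1/2}\|_F^2$ belongs to $\Sigma_p$. Lemma 3.2, (11) and (14) give

$$\gamma\le\max_\theta|q[\theta]-S(\theta)|\le3\gamma/4+320\,\lambda rK^{9/2}\eta .$$

Therefore $r\ge c_2\gamma^{13/2}\delta^4/\eta$ for an absolute constant $c_2>0$. Since $\frac{13}2\cdot\frac5{12}+\frac2{15}<3$, for small $\varepsilon_1$ we obtain

$$r\ge\varepsilon^{3-p/960}\ge\varepsilon^{-p/1920}.$$

Finally $p\ge\frac14\min\{n,\varepsilon^{-1/12}\}$. ∎

We now prove the three parts of Theorem 2.3.

**(i)** Let $G$ be admissible and $x\in\mathcal F_{n,\kappa}$. The slacks $d_k=1-x^TQ_kx$ are nonnegative with sum $3-|x|^2$. Also $|x_i|^2-|x_j|^2=(1+3\kappa)(d_j-d_i)$. By Lemma 3.1,

$$G(x)+20(3-|x|^2)\ge0\quad\text{on }\mathcal F_{n,\kappa}.$$

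The quadratic part of this function has norm at most $21$. Given an $\varepsilon$-accurate relaxation of size $r$, Lemma 2.1 yields $A_G\bullet B(x)=G(x)+21\varepsilon$ on $\Omega_n\subseteq\mathcal F_{n,\kappa}$. Lemma 5.1 applies with $r+1$ and $21\varepsilon$ in place of $r$ and $\varepsilon$. Adjusting the constants gives the assertion.

**(ii)** Let $\mathcal N$ be a maximal $(\varepsilon/4)$-separated subset of $\mathcal F_{n,\kappa}$. A volume comparison gives $|\mathcal N|\le(15/\varepsilon)^{3n}$. For each feasible $x$ there is $x'\in\mathcal N$ such that $xx^T-x'x'^T$ has trace norm at most $2\sqrt3\,|x-x'|\le\varepsilon$. So the sum of $\mathrm{co}\{x'x'^T:x'\in\mathcal N\}$ and the trace norm ball of radius $\varepsilon$ is an $\varepsilon$-accurate relaxation. Its size is $|\mathcal N|+6n+1\le(16/\varepsilon)^{3n}$.

For the second bound we use Lasserre's hierarchy and the known reweighting technique; see [2]. Let $z=(x,t)\in R^{3n+1}$. Level $k$ consists of the linear functionals $\Lambda$ on polynomials of degree at most $2k+2$ such that

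$$\Lambda(1)=1,\quad\Lambda(g^2)\ge0,\quad\Lambda\big(g^2(1-x^TQ_ix)\big)\ge0,\quad\Lambda\big(g\,(3-|z|^2)\big)=0,$$

for $i=1,2,3$ and all polynomials $g$ for which the argument has degree at most $2k+2$. The matrices $\Lambda(xx^T)$ form an SDP relaxation of size at most $4(3n+2)^{k+1}$.

Given $\Lambda$, put $\mu=\Lambda(x)$ and $Y=\Lambda(xx^T)-\mu\mu^T\succeq0$. Then $|\mu|^2+\mathrm{Tr}\,Y\le3$. Let $v$ be a unit eigenvector for the largest eigenvalue of $Y$. The weights

$$\psi_\pm=\tfrac12\pm\tfrac14v^Tx$$

sum to one, and they equal $\frac1{16}(|z\pm2(v,0)|^2+1)$ modulo $3-|z|^2$. Hence $\Lambda_\pm(g)=\Lambda(\psi_\pm g)/\Lambda(\psi_\pm)$ belongs to level $k-1$.

Move to $\Lambda_\pm$ with probability $\Lambda(\psi_\pm)$. This preserves first and second moments in expectation. Since $\Lambda_\pm(x)-\mu=\pm Yv/(4\Lambda(\psi_\pm))$, it increases the expectation of $|\mu|^2$ by at least $\|Y\|^2/4$. Repeat this step $k$ times. As $|\mu|^2\le3$ throughout, at some stage we have $E\|Y\|^2\le12/k$.

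At that stage draw a Gaussian vector $\omega$ with mean $\mu$ and covariance $Y$. Conditionally on $(\mu,Y)$, the variable $\omega^TQ_i\omega$ has mean at most $1$ and variance

$$2\,\mathrm{Tr}(Q_iY)^2+4\mu^TQ_iYQ_i\mu\le12\|Y\|.$$

So $s=\max\{1,\max_i\omega^TQ_i\omega\}$ satisfies $E(s-1)\le(36E\|Y\|)^{1/2}\le6(12/k)^{1/4}$. The point $x=\omega/\sqrt s$ is feasible, and for the original functional $\Lambda$,

$$C\bullet\Lambda(xx^T)=E\,\omega^TC\omega\ge E\,x^TCx-3\|C\|\,E(s-1).$$

Thus level $k=\lceil(34/\varepsilon)^4\rceil$ is $\varepsilon$-accurate, which proves the second bound.

**(iii)** Put $n=\lfloor\iota/6\rfloor$, $D_1=Q_1-Q_3$ and $D_2=Q_2-Q_3$. Dines' theorem [8] states that the joint range of two real quadratic forms is a convex cone. On a subspace of codimension less than $\iota$, no nontrivial combination of $D_1,D_2$ is positive semidefinite. So their joint range on such a subspace is all of $R^2$.

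Choose $3n$ vectors one after another, each orthogonal to the earlier ones with respect to both $D_1$ and $D_2$. This imposes at most $6n-2<\iota$ linear conditions at each step. We may therefore prescribe the values of $(D_1,D_2)$ to be $(1,0)$, $(0,1)$ and $(-1,-1)$, for $n$ vectors each. These vectors are linearly independent, and the matrix $J$ having them as columns satisfies

$$(Jx)^TD_1Jx=|x_1|^2-|x_3|^2,\qquad(Jx)^TD_2Jx=|x_2|^2-|x_3|^2.\tag{15}$$

Let $J^+$ be a left inverse of $J$. For $z\in\mathcal F$ put $d(z)=\sum_k(1-z^TQ_kz)$ and $\Delta(z)=|z-JJ^+z|$. Below, $L_1,L_2,L_3$ denote constants depending only on the $Q_k$.

We have $|z^TD_jz|\le d(z)$, and $\mathcal F$ is bounded. By (15) and Lemma 3.1, every admissible $G$ therefore satisfies $G(J^+z)\ge-L_1(d(z)+\Delta(z))$ on $\mathcal F$. Hence

$$G(J^+z)+L_1d(z)+\frac{L_1^2}{4\sqrt\varepsilon}\Delta(z)^2+\sqrt\varepsilon\ \ge\ 0\quad\text{on }\mathcal F.\tag{16}$$

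The left side is a constant plus a quadratic form of norm at most $L_2/\sqrt\varepsilon$. Given an $\varepsilon$-accurate relaxation of size $r$, apply Lemma 2.1 to (16) with $\beta=L_2\sqrt\varepsilon$. This gives $B$ and $A_G$.

For $x\in\Omega_n$ the three numbers $(Jx)^TQ_kJx$ have a common value $\nu(x)>0$, which is bounded on $\Omega_n$. The point $z(x)=Jx/\sqrt{\nu(x)}$ lies in $\mathcal F$ and has $d=\Delta=0$. Consequently

$$\big|A_G\bullet\big(\nu(x)B(z(x))\big)-G(x)\big|\le L_3\sqrt\varepsilon\quad\text{on }\Omega_n .$$

For sufficiently small $\varepsilon$, Lemma 5.1 gives $r+1\ge(L_3\sqrt\varepsilon)^{-c_1n}\ge\varepsilon^{-c_1n/4}$. Since $n=\lfloor\iota/6\rfloor$, the third assertion follows. ∎

## 6 Concluding Discussion.

For the QP (1), the boundary lies between two and three constraints. With two, the relaxation (2) is exact. With three, no choice of additional variables and valid inequalities gives size polynomial in the dimension and $1/\varepsilon$ in general. The third constraint enters through the inequality $(s_1+s_2+s_3)^2\ge1$ for three signs, which (2) fails to detect. The first use of Lemma 3.1 turns this inequality into an obstruction to sums of squares of high degree. The second use hides that obstruction in a random subspace.

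The independence of $\mathcal R$ from the objective is essential. The theorem does not restrict methods that build constraints from $C$, for example from optimality conditions or by branching along eigenvectors. It shows that an SDP approach of polynomial size and high accuracy must use such information.

Two questions remain open here. First, we have not optimized the constants: $n_0$ is large, and there is a gap between the exponents $\varepsilon^{-1/12}$ and $\varepsilon^{-4}$ in Theorem 2.3. Second, the theorem does not cover the two-trust-region subproblem, which has two ellipsoidal constraints and allows linear terms. Its homogenization contains the form $|x|^2-x_0^2$, which has only one negative eigenvalue, so the large subspaces used in Section 5 do not exist. We do not know whether that problem has objective-independent $\varepsilon$-accurate SDP relaxations of size polynomial in the dimension and $1/\varepsilon$.
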